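# On the step-sizes that keep SGD and its momentum variant bounded on subquadratic losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a loss that grows more slowly than a quadratic, stochastic gradient descent needs a long time to recover from one large gradient error. We determine exactly which bounded step-size schedules guarantee uniformly bounded moments, with or without momentum. The criterion is the same for all objectives that are dissipative of exact order $p\in(0,2)$ and satisfy a gradient growth condition. With finite-variance noise, the mean squared distance to the minimizer is guaranteed to stay bounded if and only if $\sum_k\eta_k^2<\infty$, even when the noise is i.i.d. This disproves a claim of Wang and Johansson. Among nonincreasing schedules, a bounded expected loss is guaranteed if and only if $\eta_k=O(1/\log k)$, whereas i.i.d. noise requires no decay. On losses of logarithmic growth, such schedules guarantee boundedness in probability if and only if $\eta_k=o(1/\log k)$. The main tool is a two-sided estimate, uniform over schedules, in terms of single large errors. It also gives exact leading constants for the worst-case growth.

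## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a possibly non-convex objective with minimizer $x^*$, accessed through unbiased estimates $g_k$ of $\nabla f(x_k)$. We study the iteration
$$v_{k+1}=\beta v_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta_kv_{k+1},\qquad v_1=0. \tag{1}$$
It is stochastic gradient descent (SGD) for $\beta=0$ [Robbins and Monro, 1951] and SGD with momentum for $\beta\in(0,1)$ [Polyak, 1964]. Given an objective with subquadratic tails, we ask exactly which schedules $(\eta_k)$ keep a given moment of $\|x_k-x^*\|$ bounded.

**Motivation.** Wang and Johansson [2022] proposed to derive uniform bounds from the generalized dissipativity condition
$$\langle\nabla f(x),x-x^*\rangle\ge\theta_1\|x-x^*\|^p-\theta_2 .$$
For $p<2$, their Theorem 4.1 states that $\mathbb E\|x_k-x^*\|^2$ stays bounded for SGD under every bounded schedule. Their Theorem 4.2 states the same for momentum with a small constant step-size.

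Their argument rests on the fact that a large squared distance decreases in conditional expectation. However, the guaranteed decrease is only of order $\eta_k\|x_k-x^*\|^p$, and for $p<2$ a large second moment does not force a large $p$-th moment. We show that both statements fail, even for $f(x)=\sqrt{1+x^2}$ with i.i.d. noise. Our examples do not concern their results for $p=2$.

The correct criterion comes from a recovery time. An error at step $k$ is still visible at step $n$ if it moves the iterate by more than about $(\sum_{k<j\le n}\eta_j)^{1/(2-p)}$. To leading order, the moments are the sum of the separate effects of such errors.

**Related work.** The loss of moments under a weak drift is classical in queueing theory [Kiefer and Wolfowitz, 1956]. For processes with constant negative drift and increments with bounded conditional $q$-th moments, $q>2$, Pemantle and Rosenthal [1999] bounded the moments of order $r<q-1$ uniformly in time. They showed that this range is sharp, using rare jumps that all mature at the same time. Our lower bounds use that idea. Kulik and Pavlyukevich [2021] obtained the range $r<q+p-2$, in our notation, for continuous-time semimartingales. The critical exponent is therefore known. Our subject is the behavior at and above it, where the schedule decides the outcome.

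For convex objectives, sums of the form $\sum_k\eta_k^2/\sum_{j>k}\eta_j$ appear in last-iterate upper bounds [Defazio et al., 2023]. Exact worst cases are known for the subgradient method [Zamani and Glineur, 2023] and for SGD on smooth convex functions; see Condat and Richtárik [2026] and the work of Grimmer and Shen described there. In these results the worst objective may depend on the horizon.

Closest to our critical case, Beretta et al. [2026a] studied constant step-sizes on convex Lipschitz functions of one variable. They showed that a logarithmic factor occurs under bounded variance but not under i.i.d. noise. Beretta et al. [2026b] then found the worst-case error for constant step-sizes, up to universal constants, in every dimension and for every noise moment. Our results allow non-convex objectives, all growth orders below two, arbitrary schedules and momentum. Our lower bounds hold for each fixed objective in the class.

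The principle of a single big jump is also classical [Veraverbeke, 1977]. Li et al. [2026] established it for constant step-size SGD under quadratic dissipativity and regularly varying noise. We assume no regularity of the noise tails.

**Contributions.**

- We bound the moments of (1) from above and below by a sum of one-jump terms, uniformly over all bounded schedules (Theorem 3.1).
- We give a necessary and sufficient condition on the schedule under a noise moment bound, together with the exact worst-case growth (Theorem 3.2). A second condition is necessary and sufficient under i.i.d. noise (Theorem 3.3). Neither depends on $\beta$.
- We show that a bounded mean squared distance under all schedules requires exactly $q>4-p$ noise moments, or $q\ge4-p$ for i.i.d. noise. For logistic regression with label noise, it requires exactly a finite third moment of the features.
- For logarithmic tails, we characterize the schedules that keep the iterates bounded in probability (Theorem 4.1).

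## 2 Preliminaries

The initial point $x_1$ is deterministic and $\beta\in[0,1)$. A *schedule* is a deterministic sequence with $0<\eta_k\le\eta_{\max}$, where $\eta_{\max}<\infty$ is arbitrary. Let $\mathcal F_k$ contain the information available before $g_k$ is drawn, and put $\xi_k=g_k-\nabla f(x_k)$.

**Assumption 1.** There are $q\ge2$, $\sigma>0$ and $\rho\ge0$ such that, for all $k$,
$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\xi_k\|^q\mid\mathcal F_k]\le\big(\sigma^2+\rho\|\nabla f(x_k)\|^2\big)^{q/2}.$$

For $q=2$ this is the assumption of Wang and Johansson. An *oracle* is any way of generating the $g_k$ that satisfies Assumption 1. We call an oracle

- *additive* if $\xi_k$ is independent of $\mathcal F_k$ and $\mathbb E\|\xi_k\|^q\le\sigma^q$ for all $k$;
- *i.i.d.* if it is additive and the $\xi_k$ have a common law;
- *dominated* if some random variable $\zeta\ge0$ with $\mathbb E\zeta^q<\infty$ satisfies $\mathbb P(\|\xi_k\|>y)\le\mathbb P(\zeta>y)$ for all $k$ and $y$.

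**Notations.** We write $f^*=f(x^*)$, $y_+=\max\{y,0\}$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. Constants $C$ may depend on the parameters in the hypotheses, on $\beta$, $\eta_{\max}$ and $\|x_1-x^*\|$, and on auxiliary parameters such as $r$, $\theta$ and $\varepsilon$. They do not otherwise depend on the schedule, the horizon, the oracle or the dimension.

## 3 Non-convex Functions with Tails of Order Between Zero and Two

**Definition 1.** Let $p\in(0,2)$. A continuously differentiable $f$ is *dissipative of order $p$* if there are $\theta_1,\theta_3>0$, $\theta_2\ge0$ and $\tau\in[0,p/2)$ such that, for all $x$,
$$\langle\nabla f(x),x-x^*\rangle\ge\theta_1\|x-x^*\|^p-\theta_2,\qquad \|\nabla f(x)\|^2\le\theta_3\big(1+\|x-x^*\|^{2\tau}\big). \tag{2}$$
It has *exact order $p$* if, in addition, $\langle\nabla f(x),x-x^*\rangle\le\theta_4\|x-x^*\|^p+\theta_2$ for some $\theta_4$ and all $x$.

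The conditions (2) are the generalized $R$-dissipativity and $\tau$-growth conditions of Wang and Johansson, with $R$ absorbed into $\theta_2$ and the endpoint $\tau=p/2$ excluded. They imply $\tau\ge p-1$. Exact order is needed only for lower bounds and for statements about the loss.

**Remark 1.** If $f$ has exact order $p$, integration along rays gives, for every $\varepsilon>0$,
$$(\theta_1/p-\varepsilon)\|x-x^*\|^p-C\le f(x)-f^*\le(\theta_4/p+\varepsilon)\|x-x^*\|^p+C .$$
The expected loss is therefore bounded exactly when the $p$-th moment is.

### 3.1 Applications

**Power-type losses.** The function $f(x)=(1+\|x\|^2)^{p/2}$ has a Lipschitz gradient and exact order $p$, with $\theta_1=\theta_4=p$ and $\tau=(p-1)_+$. It is non-convex for $p<1$.

**Convex Lipschitz losses.** A differentiable, convex, Lipschitz and coercive function has exact order $1$ with $\tau=0$. Indeed, $\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*$, and the right side grows at least linearly.

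**Logistic regression with label noise.** Let $(w,l)$ be a random element of $\mathbb R^d\times\{\pm1\}$ with $\mathbb E\|w\|^2<\infty$ and $\mathbb E[ww^\top]\succ0$. Suppose that, given $w$, each label has probability at least $c_0>0$. Then
$$f(x)=\mathbb E\log\big(1+e^{-l\langle w,x\rangle}\big)\ge c_0\,\mathbb E|\langle w,x\rangle|, \tag{3}$$
so $f$ belongs to the previous class.

### 3.2 Uniform Boundedness of SGD With and Without Momentum

Fix a horizon $n$ and define
$$\gamma_k=(1-\beta)\sum_{j=k}^n\beta^{j-k}\eta_j,\qquad s_k=1+\sum_{j=k+1}^n\gamma_j,\qquad b_k=s_k^{1/(2-p)}. \tag{4}$$
Thus $\gamma_k\le\eta_{\max}$ is the total weight of $g_k$ in $x_{n+1}$, and $\gamma_k=\eta_k$ for SGD. The solution of $\dot y=-\theta y^{p-1}$, started at $y$ and stopped at zero, is
$$\Phi_\theta(y,s)=\big(y^{2-p}-(2-p)\theta s\big)_+^{1/(2-p)} .$$
For $r\le q$ put
$$S_n(r)=\sum_{k=1}^n\frac{\gamma_k^q}{s_k^{(q-r)/(2-p)}},\qquad r_*=q+p-2,\qquad \delta=\frac p2-\tau>0 .$$

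**Theorem 3.1 (One-jump formula).** *Let $f$ be dissipative of order $p$ and let Assumption 1 hold. Then $\sup_k\mathbb E\|g_k\|^q\le C$. Further, let $0<r\le q$ and $\varepsilon\in(0,1)$. For nonnegative random variables $\zeta_k$ set*
$$J_n(\theta)=\sum_{k=1}^n\mathbb E\big[\Phi_\theta(\gamma_k\zeta_k,s_k)^r\big].$$

*(i) If $0<\theta<\theta_1$ and $\mathbb P(\|\xi_k\|>y)\le\mathbb P(\zeta_k>y)$ for all $k,y$, then for all $n$*
$$\mathbb E\|x_{n+1}-x^*\|^r\le(1+\varepsilon)J_n(\theta)+C\big(1+S_n(r-\delta)\big).$$

*(ii) If $f$ has exact order $p$, $\theta>\theta_4$ and $\mathbb P(\|\xi_k\|>y\mid\mathcal F_k)\ge\mathbb P(\zeta_k>y)$ for all $k,y$, then for all $n$*
$$\mathbb E\|x_{n+1}-x^*\|^r\ge(1-\varepsilon)J_n(\theta)-C\big(1+S_n(r-\delta)\big).$$

The proof is in Appendix A. The other results of this section are derived from it in Appendix B.

Maximizing each term of $J_n$ separately gives the worst case over all oracles. With $0^0=1$, let
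$$\kappa(\theta)=\left(\frac{r^r(q-r)^{q-r}}{q^q\,((2-p)\theta)^{q-r}}\right)^{1/(2-p)} .$$

**Theorem 3.2 (General oracles).** *Let $f$ be dissipative of order $p$, let $0<r\le q$ and let $\varepsilon>0$.*

*(i) For every oracle, $\bar\sigma^q=\sup_k\mathbb E\|\xi_k\|^q$ is at most $C$, and*
$$\mathbb E\|x_{n+1}-x^*\|^r\le\big(\kappa(\theta_1)\bar\sigma^q+\varepsilon\big)S_n(r)+C .$$
*If $r<r_*$, then $S_n(r)\le C$.*

*(ii) If $f$ has exact order $p$, then for each $n$ some additive oracle gives*
$$\mathbb E\|x_{n+1}-x^*\|^r\ge\big(\kappa(\theta_4)\sigma^q-\varepsilon\big)S_n(r)-C .$$

*(iii) If $f$ has exact order $p$, then $\sup_k\mathbb E\|x_k-x^*\|^r<\infty$ holds for every oracle if and only if $\sup_nS_n(r)<\infty$.*

When $\rho=0$ we have $\bar\sigma\le\sigma$. The leading constants in (i) and (ii) then agree if $\theta_1=\theta_4$ or $r=q$.

An i.i.d. oracle must use the same jump sizes at every step. Accordingly, $S_n$ is replaced by the weak-type quantity
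$$W_n(r)=\sup_{y>0}\ y^{r-q}\sum_{k\le n:\ \gamma_ky\ge b_k}\gamma_k^r\ \le\ S_n(r).$$

**Theorem 3.3 (Dominated and i.i.d. oracles).** *Let $f$ be dissipative of order $p$ and let $0<r\le q$.*

*(i) For an oracle dominated by $\zeta$,*
$$\mathbb E\|x_{n+1}-x^*\|^r\le C(1+\mathbb E\zeta^q)\big(1+W_n(r)\big).$$
*If $r\le r_*$, including $r=r_*$, then $W_n(r)\le C$.*

*(ii) If $f$ has exact order $p$, then $\sup_k\mathbb E\|x_k-x^*\|^r<\infty$ holds for every i.i.d. oracle if and only if $\sup_nW_n(r)<\infty$.*

Both criteria can be checked without reference to momentum.

**Lemma 3.4.** *Up to factors depending only on $\beta,p,q,r$, the quantities $S_n(r)$ and $W_n(r)$ equal their values at $\beta=0$.*

### 3.3 Consequences for Step-size Policies

In this subsection $f$ has exact order $p$, and $\beta\in[0,1)$ is arbitrary.

**Corollary 3.5 (Finite variance).** *Let $q=2$ and let the schedule be nonincreasing. Then $\sup_k\mathbb E\|x_k-x^*\|^r<\infty$ for every oracle exactly under the following conditions.*

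| Moment | Condition on the schedule |
|---|---|
| $0<r<p$ | none |
| $r=p$ (equivalently, the expected loss) | $\eta_k=O(1/\log k)$ |
| $p<r<2$ | $\eta_k=O\big(k^{-(r-p)/(2+r-2p)}\big)$ |
| $r=2$ | $\sum_k\eta_k^2<\infty$ |

*Monotonicity is needed only for necessity in the two middle rows. For i.i.d. oracles the condition in the second row disappears, while the condition in the last row remains necessary.*

Applied to the power-type losses with a constant step-size, the last statement contradicts Theorems 4.1 and 4.2 of Wang and Johansson [2022] for every $p\in(0,2)$.

**Corollary 3.6 (Constant step-size).** *Let $q=2$, $\rho=0$ and $\eta_k=\eta$. As $n\to\infty$,*
$$\sup_{\text{oracles}}\mathbb E\|x_{n+1}-x^*\|^2\sim\sigma^2\eta^2n .$$
*If $\theta_1=\theta_4$, then also*
$$\sup_{\text{oracles}}\mathbb E[f(x_{n+1})-f^*]\sim\Big(\frac{p^{p-1}}2\Big)^{2/(2-p)}\sigma^2\eta\log n .$$

The first rate is that of a random walk with no drift. In the second, the constant does not depend on $\theta_1$ or $\beta$, and it equals $1/4$ for $p=1$.

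**Corollary 3.7 (Noise moments needed for all schedules).** *The mean squared distance is bounded for every schedule and every oracle if and only if $q>4-p$. It is bounded for every schedule and every i.i.d. oracle if and only if $q\ge4-p$.*

The next result concerns ordinary sampling, with no adversary.

**Corollary 3.8 (Logistic regression).** *Run (1) on (3), with $g_k$ the gradient of the loss at a fresh sample. Then the expected loss is bounded for every schedule. If $\mathbb E\|w\|^3<\infty$, so is $\mathbb E\|x_k-x^*\|^2$. If $\mathbb E\|w\|^3=\infty$, then $\mathbb E\|x_k-x^*\|^2\to\infty$ for every constant step-size.*

**Remark 2 (Linear and cosine decay).** Let $q=2$, and let $\eta_k$ be comparable to $((T+1-k)/T)^m$ for $k\le T$. Linear decay has $m=1$ and cosine decay has $m=2$. Then $1+\sum_{k<j\le T}\eta_j\ge(T+1-k)\eta_k/C$, so $S_T(p)\le C$. On the other hand, $S_{\lfloor T/2\rfloor}(p)$ has order $\log T$. The worst-case expected loss is thus of order $\log T$ in the middle of the run and bounded at its end.

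## 4 Non-convex Functions with Logarithmic Tails

We now take $p=0$. Assume that $\nabla f$ is bounded and that
$$0<\theta_1\le\langle\nabla f(x),x-x^*\rangle\le\theta_4\qquad\text{whenever }\|x-x^*\|\ge R. \tag{5}$$
An example from Wang and Johansson [2022] is $f(x)=\log(1+\|x\|^2/2)$. With finite variance the critical exponent $r_*$ is zero, so we consider boundedness in probability. This means that $\sup_k\mathbb P(\|x_k-x^*\|>u)\to0$ as $u\to\infty$.

**Theorem 4.1.** *Let $q=2$, let $\nabla f$ be bounded and assume (5). Define*
$$H(u)=\sup_n\sum_{k=1}^n\frac{\eta_k^2}{u^2+\sum_{j=k+1}^n\eta_j}.$$
*For every oracle and all sufficiently large $u$,*
$$\sup_k\mathbb P(\|x_k-x^*\|>2u)\le C\,H(u).$$
*The iterates are bounded in probability for every oracle if and only if $H(u)\to0$ as $u\to\infty$. For a nonincreasing schedule this is equivalent to $\eta_k\log k\to0$.*

In particular, no constant step-size is small enough. The proof is in Appendix C.

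**Remark 3 (Oracles without a clock).** The oracles constructed for Theorems 3.2 and 4.1 use noise laws that depend on $k$. The same failures occur for oracles that see only the query point.

To see this, take $f(x)=\phi(x^{(1)})+\phi(x^{(2)})$ on $\mathbb R^2$ with $\phi'(y)=y\max\{|y|,R\}^{p-2}$. This function has exact order $p$ for $p>0$ and satisfies the hypotheses of Theorem 4.1 for $p=0$. Choose $R\ge1$ so that $\mu=R^{p-2}\le(1-\beta)/(4\eta_{\max})$. Start from $x_1^{(2)}=1$ and put the noise in the first coordinate. By induction,
$$0<v^{(2)}_{k+1}\le2\mu x^{(2)}_k,\qquad \tfrac{1+\beta}2\,x^{(2)}_k\le x^{(2)}_{k+1}<x^{(2)}_k .$$
The second coordinate is deterministic and strictly decreasing, so the query point determines $k$.

## 5 Conclusion

On subquadratic losses, uniform boundedness depends on how the size of each step compares with the sum of the steps that follow it. The quantities $S_n$, $W_n$ and $H$ turn this comparison into necessary and sufficient conditions, and momentum changes none of them. With finite variance, square summability cannot be dropped for the mean squared distance, although the expected loss needs much less.

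We have not treated the endpoint $\tau=p/2$, infinite variance, or step-sizes that adapt to the trajectory. Our additive constants do not vanish with the step-size, so the results describe boundedness and growth and give no convergence rates.

## Appendix A. Proof of the One-jump Formula

In all appendices we translate so that $x^*=0$.

### A.1 Elementary Estimates

**Lemma A.1.** *Let $p\in(0,2)$, $c>0$, $\varepsilon>0$ and $r\le q$.*

*(a) We have $\sum_k\gamma_ks_k^{-1-c}\le C$. For $0\le\alpha<1$ and all $X>0$, we have $\sum_{k:s_k\le X}\gamma_ks_k^{-\alpha}\le CX^{1-\alpha}$.*

*(b) We have $S_n(r-c)\le\varepsilon S_n(r)+C$. If $r<r_*$, then $S_n(r)\le C$.*

*(c) If $r>0$, then $S_n(r-c)\le\varepsilon W_n(r)+C$.*

*Proof.* (a) Since $s_{k-1}=s_k+\gamma_k\le(1+\eta_{\max})s_k$, we have $\gamma_ks_k^{-\alpha}\le C\int_{s_k}^{s_{k-1}}s^{-\alpha}\,ds$ for each $\alpha\ge0$. Sum over $k$.

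(b) The terms of $S_n(r-c)$ with $b_k^{-c}\le\varepsilon$ sum to at most $\varepsilon S_n(r)$. The others have $s_k\le C$ and are at most $C\gamma_k$, so (a) applies. The second claim follows from (a), because $r<r_*$ means $(q-r)/(2-p)>1$.

(c) The terms with $\gamma_k\le b_k^{-2}$ are at most $\gamma_kb_k^{-2}$, and their sum is bounded by (a). For the others, $\omega_k=\gamma_k/b_k$ exceeds $b_k^{-3}$, so
$$\gamma_k^qb_k^{r-c-q}\le\gamma_k^r\,\omega_k^{q-r+c/3}.$$
By definition, $\sum_{k:\omega_k\ge\omega}\gamma_k^r\le\omega^{r-q}W_n(r)$. Hence these terms contribute at most $C\omega^{c/3}W_n(r)$ over the range $\omega\le\omega_k<2\omega$. Summing over $\omega=2^{-j}\eta_{\max}$, $j\ge0$, gives $S_n(r-c)\le C(1+W_n(r))$. Apply this with $c/2$ in place of $c$ and combine it with (b). ∎

The flow satisfies
$$\Phi_\theta(cy,s)=c\,\Phi_{\theta c^{p-2}}(y,s),\qquad \Phi_\theta(yb_k,s_k)=b_k\Phi_\theta(y,1),\qquad \sup_{y>0}\frac{\Phi_\theta(y,1)^r}{y^q}=\kappa(\theta). \tag{6}$$
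The supremum is attained at $y^{2-p}=q(2-p)\theta/(q-r)$ if $r<q$, and is approached as $y\to\infty$ if $r=q$. Consequently,
$$J_n(\theta)\le\kappa(\theta)\,S_n(r)\max_{k\le n}\mathbb E\zeta_k^q. \tag{7}$$

To handle momentum, we adapt the usual auxiliary sequence [Ghadimi et al., 2015; Wang and Johansson, 2022] to the horizon. Put $B=\beta/(1-\beta)$, $\gamma_{n+1}=0$ and
$$z_k=x_k-B\gamma_kv_k,\qquad Y_k=1+\|x_k\|+B\gamma_k\|v_k\| .$$
Both are $\mathcal F_k$-measurable. From $(\eta_k+B\gamma_{k+1})v_{k+1}=B\gamma_kv_k+\gamma_kg_k$ we obtain
$$z_1=x_1,\qquad z_{n+1}=x_{n+1},\qquad z_{k+1}=z_k-\gamma_kg_k,\qquad Y_{k+1}\le Y_k+\gamma_k\|g_k\|. \tag{8}$$
Assumption 1 and the gradient bound give
$$\mathbb E[\|g_k\|^m\mid\mathcal F_k]\le C(1+\|x_k\|)^{m\tau}\qquad(0<m\le q). \tag{9}$$
Since $\tau<1$, induction shows that each $x_k$, $v_k$ and $g_k$ has a finite $q$-th moment.

### A.2 A Moving Barrier

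For $\theta,u>0$ and $\varepsilon\in(0,1/4)$, define
$$a(s)=\big(u^{2-p}+(2-p)\theta s\big)^{1/(2-p)},\qquad a_k=a(s_k),$$
so that $y>a(s)$ if and only if $\Phi_\theta(y,s)>u$. Also set
$$D_k=\frac{\gamma_k^2}{a_k^2}\,Y_k^\tau\big(Y_k^\tau+\|v_k\|\big),\qquad \mathcal E(u)=\sum_{k=1}^n\mathbb E[D_k;\,Y_k>\varepsilon a_k].$$

**Lemma A.2.** *Let $p\in[0,2)$. Suppose that Assumption 1 holds and that the gradient bound in (2) holds with $(p-1)_+\le\tau<1$. There is a constant $u_0\ge1$ such that the following holds for all $u\ge u_0$.*

*(i) If $\langle\nabla f(x),x\rangle\ge\theta\|x\|^p$ for $\|x\|\ge R$, then*
$$\mathbb P(\|x_{n+1}\|>a_n)\le\sum_{k=1}^n\mathbb P\big(\gamma_k\|\xi_k\|>(1-3\varepsilon)a_k\big)+C\mathcal E(u).$$

*(ii) If $\langle\nabla f(x),x\rangle\le\theta\|x\|^p$ for $\|x\|\ge R$, then*
$$\mathbb P(\|x_{n+1}\|>a_n)\ge\sum_{k=1}^n\mathbb P\big(Y_k\le\varepsilon a_k,\ \gamma_k\|\xi_k\|>(1+3\varepsilon)a_k\big)-C\mathcal E(u).$$

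*Proof.* Let $\psi:\mathbb R\to[0,1]$ be smooth and nondecreasing. In case (i) let it rise from $0$ to $1$ on $[1-\varepsilon,1]$, and in case (ii) on $[1,1+\varepsilon]$. Put $V_k=\psi(\|z_k\|/a_{k-1})$ and take $u_0\ge2\max\{R,\|x_1\|\}$. Then $V_1=0$. Moreover, $V_{n+1}$ is at least $\mathbf 1\{\|x_{n+1}\|>a_n\}$ in case (i) and at most this indicator in case (ii). We estimate the increments of $V$ on two complementary events in $\mathcal F_k$.

*On $\{Y_k\le\varepsilon a_k\}$.* Here $V_k=0$. If $u_0$ is large enough, then
$$\|z_{k+1}+\gamma_k\xi_k\|=\|z_k-\gamma_k\nabla f(x_k)\|\le\varepsilon a_k+Ca_k^\tau\le2\varepsilon a_k .$$
Hence $V_{k+1}\le\mathbf 1\{\gamma_k\|\xi_k\|>(1-3\varepsilon)a_k\}$ in case (i), and $V_{k+1}\ge\mathbf 1\{\gamma_k\|\xi_k\|>(1+3\varepsilon)a_k\}$ in case (ii).

*On $\{Y_k>\varepsilon a_k\}$.* Here $a_k^{p-1}\le a_k^\tau\le CY_k^\tau$. Let $U(z)=\psi(\|z\|/a_k)$ and $\chi(y)=y\psi'(y)$. Then $V_{k+1}=U(z_{k+1})$ and $\nabla U(z)=\chi(\|z\|/a_k)\,z/\|z\|^2$. The Hessian of $U$ has operator norm at most $Ca_k^{-2}$. Taylor's formula, (9) and $\|z_k-x_k\|=B\gamma_k\|v_k\|$ give
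$$\begin{aligned}\mathbb E[V_{k+1}\mid\mathcal F_k]-U(z_k)&=-\gamma_k\langle\nabla U(z_k),\nabla f(x_k)\rangle+O(D_k)\\&=-\gamma_k\langle\nabla U(x_k),\nabla f(x_k)\rangle+O(D_k).\end{aligned}$$
Since $a'=\theta a^{p-1}$,
$$U(z_k)-V_k=\int_{s_k}^{s_{k-1}}\theta\,a(s)^{p-2}\,\chi\big(\|z_k\|/a(s)\big)\,ds .$$
The function $\chi$ is smooth with compact support, so the integrand has $s$-derivative at most $Ca_k^{2p-4}$ in absolute value. Replacing $a(s)$ by $a_k$, and then $z_k$ by $x_k$, changes the integral by at most
$$C\gamma_k^2\big(a_k^{2p-4}+a_k^{p-3}\|v_k\|\big)\le CD_k .$$
Adding the two identities yields
$$\mathbb E[V_{k+1}-V_k\mid\mathcal F_k]=\gamma_k\,\chi\Big(\frac{\|x_k\|}{a_k}\Big)\left(\theta a_k^{p-2}-\frac{\langle\nabla f(x_k),x_k\rangle}{\|x_k\|^2}\right)+O(D_k),$$
where the first term is read as zero when $\chi$ vanishes.

In case (i), $\chi\ne0$ implies $R\le\|x_k\|\le a_k$, so this term is nonpositive. In case (ii), $\chi\ne0$ implies $\|x_k\|\ge a_k\ge R$, so it is nonnegative. Take expectations and sum over $k$. ∎

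For the rest of this appendix, $f$ is dissipative of order $p\in(0,2)$. Put
$$\lambda=\max\{\beta,1/2\},\qquad \delta'=\frac{\delta}{2-p},\qquad G=1+\max_{k\le n}\mathbb E\|g_k\|^q .$$

**Lemma A.3.** *If $p/2+\tau\le r\le q$, then $\int_0^\infty u^{r-1}\mathcal E(u)\,du\le CI_n$, where*
$$I_n=G\big(1+S_n(r-\delta)\big)+\sum_{k=1}^n\gamma_ks_k^{-1-\delta'}\sum_{j=1}^k\lambda^{k-j}\,\mathbb E\|x_j\|^{r-\delta}.$$

*Proof.* The integral equals $\sum_k\gamma_k^2\,\mathbb E[(Y_k^\tau+\|v_k\|)h_k(Y_k)]$, where
$$h_k(y)=y^\tau\int_0^\infty u^{r-1}a_k^{-2}\,\mathbf 1\{y>\varepsilon a_k\}\,du$$
is nondecreasing in $y$. Let $m\ge0$ and $m>r-2$. Bounding the indicator by $(y/(\varepsilon a_k))^m$ and substituting $u=b_kt$ gives $h_k(y)\le Cy^{\tau+m}b_k^{r-2-m}$. We use $m=r-p/2-\tau$ and $m=q-1-\tau$. Since $1-\tau>\delta$ and $b_k\ge1$, these choices give
$$h_k(y)\le Cs_k^{-1-\delta'}y^{r-p/2},\qquad h_k(y)\le Cb_k^{r-\delta-q}y^{q-1}. \tag{10}$$
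The first bound shows that $\mathbb E[Y_k^\tau h_k(Y_k)]\le Cs_k^{-1-\delta'}\mathbb EY_k^{r-\delta}$.

Next, $\|v_k\|\le2\sum_{j<k}\lambda^{k-j}\|g_j\|$. For $j<k$ let $Z=\sum_{i=j}^{k-1}\gamma_i\|g_i\|$. By (8),
$$h_k(Y_k)\le h_k(2Y_j)+h_k(2Z).$$
For the first term, use the first bound in (10), condition on $\mathcal F_j$ and apply (9). For the second, use the second bound with the inequalities of Hölder and Minkowski. This gives
$$\mathbb E\big[\|g_j\|h_k(Y_k)\big]\le Cs_k^{-1-\delta'}\mathbb EY_j^{r-\delta}+CG\,b_k^{r-\delta-q}\Big(\sum_{i=j}^{k-1}\gamma_i\Big)^{q-1}. \tag{11}$$

We have $0\le r-\delta\le q$ and $\mathbb E\|v_j\|^q\le G$, so $\mathbb EY_j^{r-\delta}\le C(G+\mathbb E\|x_j\|^{r-\delta})$. By Lemma A.1(a), the terms containing moments of $Y$ contribute at most $CI_n$ in total.

For the last term of (11), note that $s_i\le(1+\eta_{\max}(k-j))s_k$ when $j\le i\le k$. Hence
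$$\gamma_k^2\,b_k^{r-\delta-q}\Big(\sum_{i=j}^{k-1}\gamma_i\Big)^{q-1}\le Cb_k^{r-\delta-q}\Big(\sum_{i=j}^{k}\gamma_i\Big)^{q}\le C(k-j+1)^C\sum_{i=j}^k\gamma_i^qb_i^{r-\delta-q}.$$
For each $i$, the sum of $\lambda^{k-j}(k-j+1)^C$ over pairs $j\le i\le k$ is bounded. These terms therefore contribute at most $CG\,S_n(r-\delta)$. ∎

### A.3 Proof of Theorem 3.1

**Step 1: a preliminary upper bound.** Let $p/2+\tau\le r\le q$ and $\theta<\theta'<\theta_1$. Lemma A.2(i) applies with $\theta'$ and any small parameter $\varepsilon'$. Integrate it against $ru^{r-1}\,du$ over $u\ge u_0$. With $c=1/(1-3\varepsilon')$, Lemma A.3 gives
$$\mathbb E\,\Phi_{\theta'}(\|x_{n+1}\|,1)^r\le u_0^r+\sum_{k=1}^n\mathbb E\,\Phi_{\theta'}(c\gamma_k\zeta_k,s_k)^r+CI_n .$$
We have $y^r\le(1+\varepsilon')\Phi_{\theta'}(y,1)^r+C$. By (6), $\Phi_{\theta'}(cy,s)\le c\,\Phi_\theta(y,s)$ when $\varepsilon'$ is small. Since $I_n\ge1$, a sufficiently small $\varepsilon'$ yields
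$$\mathbb E\|x_{n+1}\|^r\le(1+\varepsilon)J_n(\theta)+CI_n. \tag{12}$$

**Step 2: the gradient moments are bounded.** Let $r_0=q(p/2+\tau)/2$. Since $q\ge2$,
$$r_0\ge p/2+\tau,\qquad q\tau<r_0<qp/2\le r_* .$$
Fix $N$ and let $M=\max_{k\le N+1}\mathbb E(1+\|x_k\|)^{r_0}$, which is finite. For $j\le n\le N$, (9) and Jensen's inequality give $G\le CM^{q\tau/r_0}$ and $\mathbb E\|x_j\|^{r_0-\delta}\le M^{1-\delta/r_0}$.

Apply (12) with $r=r_0$ and $\zeta_k=\|\xi_k\|$ at every horizon $n\le N$. By (7) and Lemma A.1,
$$M\le C\big(M^{q\tau/r_0}+M^{1-\delta/r_0}\big).$$
Both exponents are less than one. Thus $M\le C$ and $G\le C$, uniformly in $N$.

This proves the first assertion of the theorem. It also proves (i) and (ii) for $r<r_0$. Indeed, the moment is then bounded, and in case (ii) so is $J_n$, by (7) and $\mathbb E\zeta_k^q\le\mathbb E\|\xi_k\|^q\le C$.

**Step 3: the remainder.** We claim that, for all $n$,
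$$\mathbb E\|x_{n+1}\|^r\le C\big(1+S_n(r)\big)\qquad(0\le r\le q), \tag{13}$$
$$I_n\le C\big(1+S_n(r-\delta)\big)\qquad(r_0\le r\le q). \tag{14}$$
Step 2 gives (13) for $r\le r_0$. By (12) and (7), the bound (14) at order $r$ implies (13) at order $r$. It therefore suffices to deduce (14) at order $r$ from (13) at order $r-\delta$. Finitely many repetitions then reach any $r\le q$.

Let $\alpha=(q-r+\delta)/(2-p)$. If $\alpha>1$, the moments of order $r-\delta$ are bounded, and (14) follows from Lemma A.1(a).

Suppose that $\alpha\le1$. Let $\gamma_i'$ and $s_i'$ be the quantities (4) for the horizon $j-1$. For $i<j\le k\le n$ we have $0\le\gamma_i-\gamma_i'\le\eta_{\max}\beta^{j-i}$, and hence
$$1+s_i-s_k\le s_i'+\eta_{\max}(B+k-j+1)\le C(k-j+1)s_i' .$$
Using (13) at order $r-\delta$ and horizon $j-1$, we obtain
$$\sum_{j\le k}\lambda^{k-j}\,\mathbb E\|x_j\|^{r-\delta}\le C+C\sum_{i<k}\gamma_i^q(1+s_i-s_k)^{-\alpha}.$$
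The larger of $s_k$ and $1+s_i-s_k$ is at least $s_i/2$. Since $0<\alpha\le1+\delta'$, it follows that
$$\sum_{k>i}\frac{\gamma_k}{s_k^{1+\delta'}(1+s_i-s_k)^\alpha}\le\frac{2^\alpha}{s_i^\alpha}\sum_{k>i}\left(\frac{\gamma_k}{s_k^{1+\delta'}}+\frac{\gamma_k}{(1+s_i-s_k)^{1+\delta'}}\right)\le\frac C{s_i^\alpha}.$$
In the last step, the first sum is bounded by Lemma A.1(a) and the second by $\int_1^\infty t^{-1-\delta'}dt$. Multiplying by $\gamma_i^q$ and summing over $i$ proves (14). Part (i) now follows from (12).

**Step 4: the lower bound.** Let $r\ge r_0$ and $\theta_4<\theta'<\theta$. By Step 2, $\mathbb EY_k^{r_0}\le C$. After enlarging $u_0$, we therefore have $\mathbb P(Y_k\le\varepsilon'a_k)\ge1-\varepsilon'$ for $u\ge u_0$. Put $c=1/(1+3\varepsilon')$. Lemma A.2(ii), conditioning on $\mathcal F_k$, and $a_n\ge u$ give
$$\mathbb P(\|x_{n+1}\|>u)\ge(1-\varepsilon')\sum_{k=1}^n\mathbb P\big(\Phi_{\theta'}(c\gamma_k\zeta_k,s_k)>u\big)-C\mathcal E(u)\qquad(u\ge u_0).$$
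For every $u>0$, Chebyshev's inequality bounds the sum by $C\sum_k\gamma_k^2b_k^{-2}\le C$. When we integrate against $ru^{r-1}\,du$, omitting $u<u_0$ thus costs only a constant. Hence
$$\mathbb E\|x_{n+1}\|^r\ge(1-\varepsilon')\sum_{k=1}^n\mathbb E\,\Phi_{\theta'}(c\gamma_k\zeta_k,s_k)^r-CI_n .$$
For small $\varepsilon'$, (6) gives $\Phi_{\theta'}(cy,s)\ge c\,\Phi_\theta(y,s)$. Together with (14), this proves (ii). ∎

## Appendix B. Proofs of the Step-size Criteria

Fix a unit vector $e$. For $y\ge\sigma$, let $\nu_y$ put mass $(\sigma/y)^q/2$ at each of $\pm ye$ and the remaining mass at $0$. For $y<\sigma$, let $\nu_y$ be the point mass at $0$. These laws and their mixtures are centered, with $q$-th moment at most $\sigma^q$. For an additive oracle, both parts of Theorem 3.1 apply with $\zeta_k=\|\xi_k\|$.

**Proof of Theorem 3.2.** (i) We have $\mathbb E\|\xi_k\|^q\le2^q\mathbb E\|g_k\|^q\le C$. Combine Theorem 3.1(i), (7), Lemma A.1(b) and the continuity of $\kappa$.

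(ii) Choose $\theta>\theta_4$ and $y>0$ so that $\kappa'=y^{-q}\Phi_\theta(y,1)^r$ is as close to $\kappa(\theta_4)$ as desired. Take independent $\xi_k$ with law $\nu_{yb_k/\gamma_k}$ for $k\le n$, and $\xi_k=0$ afterwards. By (6), the $k$-th term of $J_n(\theta)$ equals $\kappa'\sigma^q\gamma_k^qb_k^{r-q}$ unless $yb_k<\sigma\gamma_k$. The exceptional indices have $s_k\le C$, so they contribute at most $C$ to $S_n(r)$. Therefore
$$J_n(\theta)\ge\kappa'\sigma^qS_n(r)-C. \tag{15}$$
Apply Theorem 3.1(ii) and Lemma A.1(b).

(iii) Sufficiency follows from (i). Suppose that $S_n(r)$ is unbounded. By Lemma A.1(b), there are horizons $n_m$, $m\ge1$, with
$$S_{n_m}(r)\ge4^m\big(1+S_{n_m}(r-\delta)\big).$$
Take independent $\xi_k$, where the law of $\xi_k$ is the mixture, with weights $2^{-m}$, of the laws used in (ii) for the horizons $n_m$. By (15), $J_{n_m}(\theta)\ge2^{-m}\kappa'\sigma^qS_{n_m}(r)-C$. Theorem 3.1(ii) then gives $\mathbb E\|x_{n_m+1}\|^r\to\infty$. ∎

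**Proof of Theorem 3.3.** (i) Fix $\theta\in(0,\theta_1)$ and let $K=((2-p)\theta)^{-1/(2-p)}$. Then $\Phi_\theta(y,s_k)\le y\,\mathbf 1\{Ky\ge b_k\}$, so
$$\sum_k\Phi_\theta(\gamma_k\zeta,s_k)^r\le K^{q-r}\zeta^q\,W_n(r).$$
The moment bound follows from Theorem 3.1(i) and Lemma A.1(c).

For $r<r_*$ we have $W_n(r)\le S_n(r)\le C$. For $r=r_*$ we must show that $\sum_{k:\gamma_ky\ge b_k}\gamma_k^r\le Cy^{2-p}$. All indices in this sum satisfy $s_k\le X=(\eta_{\max}y)^{2-p}$.

If $r\ge1$, then $\gamma_k^r\le C\gamma_k$, and Lemma A.1(a) bounds the sum by $CX$. If $r<1$, then $\gamma_k^r\le\gamma_k(y/b_k)^{1-r}$. Here $\alpha=(1-r)/(2-p)<1$ because $r_*\ge p$. The same lemma bounds the sum by $Cy^{1-r}X^{1-\alpha}\le Cy^{2-p}$.

(ii) Sufficiency follows from (i). Suppose that $W_n(r)$ is unbounded. By Lemma A.1(c), there are $n_m$ with
$$W_{n_m}(r)\ge4^m\big(1+S_{n_m}(r-\delta)\big).$$
Let $y_m$ attain at least half of the supremum defining $W_{n_m}(r)$. Then $y_m\to\infty$, because
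$$y^{r-q}\sum_{k:\gamma_ky\ge b_k}\gamma_k^r\le\sum_{k:b_k\le\eta_{\max}y}\gamma_k^q\le Cy^{2-p}.$$
Fix $\theta>\theta_4$, and choose $K'$ such that $\Phi_\theta(y,1)\ge y/2$ for $y\ge K'$. Let the $\xi_k$ be i.i.d. with law $\sum_{m\ge1}2^{-m}\nu_{K'y_m}$. For large $m$, at the horizon $n_m$,
$$J_{n_m}(\theta)\ge2^{-m}\Big(\frac\sigma{K'y_m}\Big)^q\sum_{k:\gamma_ky_m\ge b_k}\Big(\frac{K'\gamma_ky_m}2\Big)^r\ge\frac{2^{-m}}C\,W_{n_m}(r).$$
Theorem 3.1(ii) gives $\mathbb E\|x_{n_m+1}\|^r\to\infty$. ∎

**Proof of Lemma 3.4.** We have $s_k=1+\sum_{k<j\le n}(1-\beta^{j-k})\eta_j$, which lies between $1-\beta$ times its value at $\beta=0$ and that value itself. The lower bounds follow from $\gamma_k\ge(1-\beta)\eta_k$ and, for $W_n$, a rescaling of $y$.

For the upper bounds, note that $\gamma_k\le2\max_{k\le j\le n}\beta^{(j-k)/2}\eta_j$ and that $b_j\le b_k$ for $j\ge k$. Hence
$$\gamma_k^qb_k^{r-q}\le2^q\sum_{j=k}^n\beta^{q(j-k)/2}\eta_j^qb_j^{r-q},$$
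$$\gamma_k^r\,\mathbf 1\{\gamma_ky\ge b_k\}\le2^r\sum_{j=k}^n\beta^{r(j-k)/2}\eta_j^r\,\mathbf 1\{2\eta_jy\ge b_j\}.$$
Sum over $k$ and exchange the order of summation. ∎

**Proof of Corollary 3.5.** By Lemma 3.4 we may take $\beta=0$. For $q=2$ we have $r_*=p$ and $S_n(2)=W_n(2)=\sum_{k\le n}\eta_k^2$. Theorems 3.2 and 3.3 then give the first row, the last row and the statements on i.i.d. oracles.

For the middle rows put $\alpha=(2-r)/(2-p)\in(0,1]$ and $t_k=\sum_{j\le k}\eta_j$. The decay exponent in the third row equals $(1-\alpha)/(2-\alpha)$.

*Necessity.* By monotonicity,
$$S_n(r)\ge\eta_n\int_1^{1+n\eta_n}s^{-\alpha}\,ds .$$
If $\alpha=1$, then either $\eta_n<n^{-1/2}$ or $S_n(r)\ge\frac12\eta_n\log n$. If $\alpha<1$, then either $\eta_n<1/n$ or $S_n(r)\ge\frac12\eta_n^{2-\alpha}n^{1-\alpha}$. In both cases, boundedness of $S_n(r)$ forces the stated rate.

*Sufficiency.* If $\eta_k\le\varphi(t_k)$ for a nonincreasing function $\varphi$, then
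$$S_n(r)\le(1+\eta_{\max})\int_0^{t_n}\frac{\varphi(t)\,dt}{(1+t_n-t)^\alpha}. \tag{16}$$
If $\alpha<1$, the stated rate gives $t_k=O(k^{1/(2-\alpha)})$. We may therefore take $\varphi(t)=Kt^{\alpha-1}$ for some $K$, and the integral is at most $K\pi/\sin(\pi\alpha)$.

If $\alpha=1$, then $t_k\le\eta_{\max}k$ allows $\varphi(t)=K/\log(2+t)$. Splitting the integral at $t_n/2$ bounds it by $K(1+1/\log2)$. ∎

**Proof of Corollary 3.6.** Here $\gamma_k=\eta(1-\beta^{n-k+1})$ and $s_k=\eta(n-k)+O(1)$. Thus $S_n(2)=\eta^2n+O(1)$ and $S_n(p)=\eta\log n+O(1)$. For $r=2$ we have $\kappa\equiv1$. For $r=p$ we have $\kappa(\theta)=(p^p/4)^{1/(2-p)}/\theta$, so
$$\frac\theta p\,\kappa(\theta)=\Big(\frac{p^{p-1}}2\Big)^{2/(2-p)} .$$
Apply Theorem 3.2 and Remark 1. ∎

**Proof of Corollary 3.7.** The conditions $q>4-p$ and $q\ge4-p$ mean $2<r_*$ and $2\le r_*$, so they are sufficient by Theorems 3.2 and 3.3. For necessity, take a constant step-size $\eta$ and, by Lemma 3.4, $\beta=0$. Put $\alpha=(q-2)/(2-p)$. If $\alpha\le1$, then $S_n(2)\to\infty$. If $\alpha<1$, the choice $y=b_1/\eta$ shows that $W_n(2)$ grows at least like $n^{1-\alpha}$. ∎

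**Proof of Corollary 3.8.** Here $p=1$, $\tau=0$ and $\delta=1/2$. If $(w_k,l_k)$ is the $k$-th sample, then $\|\xi_k\|\le\|w_k\|+\mathbb E\|w\|$. The two boundedness claims follow from Theorem 3.3(i) with $(q,r)=(2,1)$ and $(q,r)=(3,2)$.

Suppose that $\mathbb E\|w\|^3=\infty$. Let $\bar q=\sup\{m:\mathbb E\|w\|^m<\infty\}\in[2,3]$, and choose
$$q=\max\{2,\bar q-1/8\},\qquad r=\min\{2,\bar q-7/8\}.$$
Then $\mathbb E\|w\|^q<\infty$ and $\mathbb E\|w\|^{r+1}=\infty$. Also $r-\delta<q-1=r_*$, so $S_n(r-\delta)\le C$.

Given $\mathcal F_k$ and $w_k$, the sample has a nonpositive margin at the current iterate with probability at least $c_0$. In that case $\|g_k\|\ge\|w_k\|/2$. Theorem 3.1(ii) therefore applies with
$$\zeta_k=\zeta=\iota\,\big(\|w\|/2-\mathbb E\|w\|\big)_+ ,$$
where $\iota$ is an independent Bernoulli variable of mean $c_0$. For a constant step-size $\eta$,
$$J_n(\theta)\ge\mathbb E\sum_{j=0}^{n-1}\big((1-\beta)\eta\zeta-\theta(1+j\eta)\big)_+^r .$$
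For large $\zeta$, the corresponding infinite sum is at least a positive multiple of $\zeta^{r+1}$. By monotone convergence, $J_n(\theta)\to\infty$. Thus the $r$-th moment tends to infinity, and so does the second moment, since $r\le2$. ∎

## Appendix C. Proof for Logarithmic Tails

**Proof of Theorem 4.1.** We use Lemma A.2 with $p=\tau=0$ and $\varepsilon=1/5$. Then $a_k^2=u^2+2\theta s_k$, and $g_k$, $\xi_k$ and $v_k$ have bounded second moments. Put
$$H_n(u)=\sum_{k=1}^n\frac{\gamma_k^2}{u^2+s_k}.$$
The proof of Lemma 3.4, with $(u^2+s_k)^{-1}$ in place of $b_k^{r-q}$, shows that $\sup_nH_n(u)$ is comparable to $H(u)$, uniformly for $u\ge1$.

*Upper bound and sufficiency.* Take $\theta=\theta_1$. We have $\mathcal E(u)\le CH_n(u)$, and Chebyshev's inequality gives the same bound for the sum in Lemma A.2(i). Since $a_n\le2u$ for large $u$, the tail bound follows. It implies sufficiency.

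*Necessity.* Suppose that $H(u)\not\to0$. By monotonicity in $u$, there is $h>0$ with $\sup_nH_n(u)>2h$ for every $u\ge1$. Set $n_0=0$. Given $n_{m-1}$, choose $u_m\ge\max\{m,\sigma\eta_{\max}\}$ with $n_{m-1}\eta_{\max}^2/u_m^2\le h$. Then choose $n_m$ with $H_{n_m}(u_m)>2h$. It follows that $n_m>n_{m-1}$ and that the block $n_{m-1}<k\le n_m$ contributes at least half of $H_{n_m}(u_m)$.

Take independent $\xi_k$. In the $m$-th block give $\xi_k$ the law $\nu_{2a_k/\gamma_k}$, computed with $\theta=\theta_4$, $u=u_m$ and horizon $n_m$. Thus $\gamma_k\|\xi_k\|=2a_k$ with probability $\sigma^2\gamma_k^2/(4a_k^2)$.

Assume, for a contradiction, that the iterates are bounded in probability. Since the $v_k$ are bounded in $L^2$,
$$\pi(u)=\sup_n\max_{k\le n}\mathbb P(Y_k>\varepsilon u)\to0\qquad(u\to\infty).$$
The Cauchy–Schwarz inequality gives $\mathcal E(u)\le C\sqrt{\pi(u)}\,H_n(u)$. By Lemma A.2(ii), there is $c>0$ such that, for all large $m$,
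$$\mathbb P(\|x_{n_m+1}\|>u_m)\ge\Big(c\big(1-\pi(u_m)\big)-C\sqrt{\pi(u_m)}\Big)H_{n_m}(u_m)\ge ch .$$
Since $u_m\to\infty$, this is a contradiction.

*Nonincreasing schedules.* For every $n$,
$$H(u)\ge\eta_n\log\big(1+n\eta_n/u^2\big).$$
If $\eta_n\ge c/\log n$ for some $c>0$ and infinitely many $n$, then $H(u)\ge c$ for every $u$.

Conversely, suppose that $\eta_k\log k\to0$, and let $K>0$. There is $k_0$ such that $\eta_k\le K/\log(2+t_k)$ for $k>k_0$. Applying the estimate (16) with $\alpha=1$ to these indices gives, for $u\ge1$,
$$H(u)\le\frac{k_0\eta_{\max}^2}{u^2}+3(1+\eta_{\max})K .$$
Let $u\to\infty$ and then $K\to0$. ∎
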